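# Unimodal Thompson Sampling Is Bayes-Optimal Only on Complete Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Unimodal Thompson Sampling (UTS) is a Bayesian algorithm for bandits whose mean rewards are unimodal on a graph. On each fixed instance its asymptotic regret is optimal, and hence no larger than that of plain Thompson Sampling (TS), which ignores the graph. We ask whether this advantage survives averaging over a prior, and we show that it is reversed. For Bernoulli rewards and any regular prior on the unimodal instances, the optimal Bayesian regret is $(\kappa+o(1))\log^2T$, and UTS attains it if and only if the graph is complete. On a line with $K$ arms and the uniform prior, UTS is worse than TS by a factor $\Omega(K)$. Under a prior that separates the best arm from the others, UTS has Bayesian regret $\Omega(\log^2T)$ on every non-complete graph, while TS has $O(\log T)$. Finally, we show that hill-climbing on the Thompson sample removes the loss and preserves optimality on each instance.

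## Introduction

A Multi-Armed Bandit (MAB) policy can be judged by its regret on a fixed instance, or by its *Bayesian regret*, the average of that regret over a prior. In the Unimodal MAB (UMAB) setting, the arms are the nodes of a graph and every suboptimal arm has a better neighbor. The first criterion is well understood here: asymptotically, only the neighbors of the optimal arm need to be paid for (Combes and Proutiere 2014).

Paladino, Trovò, Restelli, and Gatti (2017) introduced UTS, which runs TS on the neighborhood of the empirically best arm, called the *leader*. It matches the instance-wise lower bound (Trinh et al. 2020). To our knowledge, its Bayesian regret has not been studied. One would expect a policy that is asymptotically at least as good as TS on every instance to be at least as good on average. However, the experiments of Paladino et al. contain a warning: UTS was unexpectedly slow on lines whose consecutive means are very close. Are such instances rare enough to be ignored?

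They are not. A single nearly flat edge, far below the optimum, can block the leader, and the average cost of such edges is at least of the order of the whole optimal Bayesian regret. Our contributions are the following:

- we prove that UTS attains the optimal Bayesian regret exactly when the graph is complete, that is, when the graph carries no information;
- we show that its loss with respect to TS is a factor $\Omega(K)$ on the line with the uniform prior, and a factor $\Omega(\log T)$ on every non-complete graph with a separated prior;
- we design Climbing UTS (CUTS), which accesses the graph only through neighborhood queries and is asymptotically optimal under both criteria.

## Related work

Instance-optimal UMAB policies include OSUB (Combes and Proutiere 2014), UTS, whose complete analysis is due to Trinh et al. (2020), and IMED-UB (Saber, Ménard, and Maillard 2020). Their bounds have instance-dependent remainders and do not determine the Bayesian regret. Wang (2026) attains the unimodal constant almost surely by a profile-likelihood method, and observes in simulations that OSUB and UTS can remain trapped for long periods. Réveillard and Combes (2025) show that local search can be suboptimal for *multimodal* rewards. The failure studied here occurs with one mode.

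Lai (1987) found the optimal $\log^2T$ Bayesian regret of unstructured bandits, and Atsidakou et al. (2023) gave finite-time bounds of that order. Our Theorem 1 adapts Lai's lower bound. That theorem and our statements about plain TS serve as benchmarks; the contribution lies in the results on UTS and CUTS.

We use the exchangeability of the parameter and its posterior sample, as in Russo and Van Roy (2014), here also for a lower bound. We use reciprocal posterior tail probabilities as in Agrawal and Goyal (2013). Lemma 2 is inspired by the two-sample Gaussian statistic of Robbins and Siegmund (1974) and by the integration by parts in the van Trees inequality. Hill et al. (2017) used hill-climbing on a Thompson sample as a computational heuristic.

## Problem Formulation

Let $G$ be a connected graph on the arms $\{1,\dots,K\}$, $K\ge2$. Write $N(i)$ for the neighbors of $i$ and $N^+(i)=N(i)\cup\{i\}$. Arm $i$ gives Bernoulli rewards with mean $\mu_i$.

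**Definition 1.** A vector $\mu\in[0,1]^K$ is *unimodal* if it has a unique best arm $i^*$ and every other arm has a neighbor with strictly larger mean. We denote the set of unimodal vectors by $\mathcal M$, the best mean by $\mu^*$, and the difference between the two largest means by $\Delta(\mu)$.

For a policy $\mathfrak U$ pulling arm $i_t$ at round $t$, and a prior density $q$ on $\mathcal M$, define
$$R_T(\mathfrak U,\mu)=\mathbb E_\mu\sum_{t=1}^T(\mu^*-\mu_{i_t}),\qquad BR_T(\mathfrak U)=\int R_T(\mathfrak U,\mu)\,q(\mu)\,d\mu .$$
A prior is *regular* if $q=p\mathbf 1_{\mathcal M}$ with $p$ continuous and positive on $[0,1]^K$. The uniform prior on $\mathcal M$ is regular. The *separated prior* is uniform on $\{\mu\in\mathcal M:\Delta(\mu)\ge1/10\}$.

For an ordered pair $(i,j)$ of adjacent arms, let $\mathcal M_{ij}$ be the set of vectors in which $\mu_i=\mu_j$ exceeds all other means and every other arm has a strictly better neighbor. For a regular prior, put
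$$\kappa=\frac12\sum_{(i,j)}\int_{\mathcal M_{ij}}\mu_i(1-\mu_i)\,p(\mu)\,d\mu_{-j}
=\lim_{x\downarrow0}\frac1{2x}\int_{\Delta(\mu)\le x}\mu^*(1-\mu^*)\,q(\mu)\,d\mu ,$$
where $d\mu_{-j}$ omits coordinate $j$. The two expressions agree because the second-best arm is always adjacent to the best one.

**Theorem 1.** *For every regular prior and every policy, $\liminf_{T\to\infty} BR_T(\mathfrak U)/\log^2T\ge\kappa$.*

The proof is in Appendix A. Under the uniform prior, the sorted means are the order statistics of $K$ independent uniform variables. Hence, on every graph,
$$\kappa=\frac{K(K-1)}2\int_0^1u^{K-1}(1-u)\,du=\frac{K-1}{2(K+1)}<\frac12 .$$

## The Bayesian regret of UTS

At the start of round $t$, let $n_i$, $S_i$ and $\hat\mu_i$ be the number of pulls, the total reward and the empirical mean of arm $i$, with $\hat\mu_i=0$ if $n_i=0$. The Thompson samples $\theta_i\sim\mathrm{Beta}(S_i+1,n_i-S_i+1)$ are independent. TS pulls the arm with the largest sample.

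UTS first chooses a leader $l_t$ maximizing $\hat\mu_i$; we break ties uniformly at random. The round is *forced* if the number of earlier rounds led by $l_t$ is a multiple of $|N^+(l_t)|$, and then $l_t$ is pulled. Otherwise the round is *free*, and UTS pulls the arm with the largest sample in $N^+(l_t)$.

**Theorem 2.** *Suppose that $G$ is not complete.*

1. *For every regular prior, $\liminf_{T\to\infty}BR_T(\mathrm{UTS})/\log^2T>\kappa$.*
2. *For the separated prior, $\liminf_{T\to\infty}BR_T(\mathrm{UTS})/\log^2T>0$.*
3. *For the line with $K$ arms and the uniform prior, $\liminf_{T\to\infty}BR_T(\mathrm{UTS})/\log^2T\ge cK$, where $c>0$ is an absolute constant.*

*Proof sketch.* (See Appendix B for the full proof.) Suppose that the only way uphill from arm $a$ passes through a slightly better arm $b$. Exchanging $(\mu_a,\mu_b)$ with $(\theta_a,\theta_b)$ bounds the average time spent stuck at $a$ from below by an average number of exploratory pulls of $b$. This second average includes *non-unimodal* instances, in which $b$ is worse than $a$ by about $s$.

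On those instances, the empirical mean of $b$ never catches up with that of $a$ with probability at least of order $s$, despite the adaptive sampling. On that event $b$ is still pulled $\Omega(\log T/s^2)$ times. Integrating $s\cdot\log T/s^2$ over $s$ gives $\log^2T$. On the line, the $K-1$ edges contribute a constant each on average. ∎

## The CUTS algorithm

### The CUTS pseudo-code

In a free round, UTS takes one step of steepest ascent on $\theta$ from the leader. CUTS keeps climbing until it reaches a local maximum.

> **Algorithm 1: CUTS.** For $t=1,2,\dots$
>
> 1. Choose the leader $l_t$ as in UTS, and set $i\leftarrow l_t$.
> 2. If the round is free, repeat $i\leftarrow\arg\max_{j\in N^+(i)}\theta_j$ until $i$ no longer changes. Each $\theta_j$ is drawn at most once per round, when first needed.
> 3. Pull arm $i$.

**Remark 1.** CUTS needs neither $T$ nor $q$, and it uses the graph only through a neighborhood oracle. It queries a neighborhood other than the leader's only in rounds in which the leader is not pulled. On a complete graph it coincides with UTS.

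### Analysis of CUTS

Let $KL$ denote the Bernoulli Kullback–Leibler divergence.

**Theorem 3.** *On every connected graph:*

1. *for every regular prior, $BR_T(\mathrm{CUTS})=(\kappa+o(1))\log^2T$;*
2. *for the separated prior, $BR_T(\mathrm{CUTS})=O(\log T)$;*
3. *for every $\mu\in\mathcal M$,*
$$\limsup_{T\to\infty}\frac{R_T(\mathrm{CUTS},\mu)}{\log T}\le\sum_{j\in N(i^*)}\frac{\mu^*-\mu_j}{KL(\mu_j,\mu^*)} .$$

*Statements 1 and 2 also hold for TS.*

Statement 3 matches the lower bound of Combes and Proutiere (2014). Theorems 2 and 3, together with Remark 1, show that UTS attains $\kappa$ if and only if $G$ is complete.

*Proof sketch.* (See Appendix C for the full proof.) When $\theta$ is unimodal, the climb reaches its global maximum. Exchanging $\mu$ and $\theta$ therefore bounds the average suboptimality of the leader by the height actually climbed. A contraction argument shows that these heights sum to $O(\log^{3/2}T)$ on average. The remaining cost is that of distinguishing the two best arms, and it gives $\kappa\log^2T$. ∎

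## Conclusions and Future Work

Restricting TS to the leader's neighborhood never hurts asymptotically on a fixed unimodal instance. Under a regular prior, it hurts on every graph on which it is a real restriction. Continuing the climb keeps the gain and removes the loss.

For UTS on non-complete graphs we have proved lower bounds only. Its exact Bayesian regret, including the true dependence on $K$ on the line, remains open. Our results are asymptotic, the constants are not optimized, and we have not evaluated CUTS experimentally.

## References

- Agrawal, S., and Goyal, N. 2013. Further optimal regret bounds for Thompson sampling. *AISTATS*.
- Atsidakou, A.; Kveton, B.; Katariya, S.; Caramanis, C.; and Sanghavi, S. 2023. Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*.
- Combes, R., and Proutiere, A. 2014. Unimodal bandits: Regret lower bounds and optimal algorithms. *ICML*.
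- Dvoretzky, A., and Motzkin, T. 1947. A problem of arrangements. *Duke Math. J.* 14.
- Garivier, A.; Ménard, P.; and Stoltz, G. 2019. Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.* 44.
- Hill, D.; Nassif, H.; Liu, Y.; Iyer, A.; and Vishwanathan, S. 2017. An efficient bandit algorithm for realtime multivariate optimization. *KDD*.
- Lai, T. L. 1987. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* 15.
- Paladino, S.; Trovò, F.; Restelli, M.; and Gatti, N. 2017. Unimodal Thompson sampling for graph-structured arms. *AAAI*.
- Réveillard, W., and Combes, R. 2025. Multimodal bandits: Regret lower bounds and optimal algorithms. arXiv:2510.25811.
- Robbins, H., and Siegmund, D. 1974. Sequential tests involving two populations. *J. Amer. Statist. Assoc.* 69.
- Russo, D., and Van Roy, B. 2014. Learning to optimize via posterior sampling. *Math. Oper. Res.* 39.
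- Saber, H.; Ménard, P.; and Maillard, O.-A. 2020. Forced-exploration free strategies for unimodal bandits. arXiv:2006.16569.
- Trinh, C.; Kaufmann, E.; Vernade, C.; and Combes, R. 2020. Solving Bernoulli rank-one bandits with unimodal Thompson sampling. *ALT*.
- Wang, K. 2026. MINTS: Minimalist Thompson sampling. arXiv:2606.01655.

## Appendix A: Preliminaries and Proof of Theorem 1

Each arm has an i.i.d. *stream* of rewards, read in order. Tie-breaks and a full vector $\theta$ are generated at every round from independent auxiliary randomness. Let $\mathcal F_t$ contain the past and $l_t$, but not the current $\theta$. The algorithms are defined for all $\mu\in[0,1]^K$, unimodal or not.

**Exchange identity.** Suppose that some coordinates of $\mu$ are drawn independently and uniformly and the others are fixed. Given $\mathcal F_t$, the random coordinates have the same joint law as the corresponding coordinates of $\theta$.

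**Beta tails.** For $\theta\sim\mathrm{Beta}(S+1,n-S+1)$, we have $\mathbb P(\theta>y)=\mathbb P(\mathrm{Bin}(n+1,y)\le S)$. This lies between $(1-y)\mathbb P(\mathrm{Bin}(n,y)\le S)$ and $\mathbb P(\mathrm{Bin}(n,y)\le S)$. Standard binomial estimates and symmetry give
$$\mathbb P(\theta>y)\le e^{-nKL(\hat\mu,y)}\ \ (y\ge\hat\mu),\qquad \mathbb P(\theta<y)\le e^{-nKL(\hat\mu,y)}\ \ (y\le\hat\mu),\tag{1}$$
$$\mathbb P(\theta>y)\ge\frac{1-y}{n+1}e^{-nKL(\hat\mu,y)}\ \ (0<y<1),\qquad \mathbb P(\theta>y)\ge\frac{1-y}2\ \ (y\le\hat\mu).\tag{2}$$
We also use $2(u-v)^2\le KL(u,v)\le(u-v)^2/(v(1-v))$.

Under UTS and CUTS, an arm leads at most $K$ rounds at each value of its pull count. Its forced rounds outnumber its free rounds by at most one.

**Lemma 1.** *Run UTS or CUTS on any $\mu\in[0,1]^K$. If arm $k$ has a neighbor $j$ with $\mu_j\ge\mu_k+3\delta$, where $\delta>0$, then the expected number of rounds ever led by $k$ is at most a constant $C(K,\delta)$.*

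*Proof.* Put $y=\mu_k+2\delta\le1-\delta$. Let $\beta_n$ be the probability that $\theta_j>y$ given the first $n$ rewards of $j$, and let $Y=\sup_n1/\beta_n$. For $u<y$ we have $KL(u,\mu_j)\ge KL(u,y)+2\delta^2$ and $KL(u,y)\le\log(1/\delta)$. Also, $n$ rewards of $j$ have mean $u$ with probability at most $e^{-nKL(u,\mu_j)}$. With $r=1+\delta^2/\log(1/\delta)$, (2) therefore gives
$$\mathbb EY^r\le(2/\delta)^r+\sum_{n\ge1}(n+1)\Big(\frac{n+1}\delta\Big)^re^{-n\delta^2}<\infty .$$

The expected number of rounds led by $k$ with $\hat\mu_k>\mu_k+\delta$ is at most $K\sum_ne^{-2n\delta^2}$. In any other free round led by $k$, *all* empirical means are at most $y-\delta$.

Condition on the streams and put $n_0=\lceil\log(2KY)/(2\delta^2)\rceil$. In such a round, $\theta_j>y$ with probability at least $1/Y$. By (1), some arm with at least $n_0$ pulls has a sample above $y$ with probability at most $1/(2Y)$. The sample of the pulled arm is at least $\theta_j$. So, with probability at least $1/(2Y)$, an arm with fewer than $n_0$ pulls is pulled.

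That can happen at most $Kn_0$ times. The expected number of these rounds is thus at most $\mathbb E[2KYn_0]$, which is bounded in terms of $K$ and $\delta$ because $r>1$. Adding the forced rounds completes the proof. ∎

**Proof of Theorem 1.** For $\mu\in\mathcal M_{ij}$, let $\mu^x$ be obtained by replacing $\mu_j$ with $\mu_i-x$. Fix $\varepsilon\in(0,1/4)$. Restrict attention to $\mu_i\in[\varepsilon,1-\varepsilon]$, to $\mu_k\le\mu_i-\varepsilon$ for $k\ne i,j$, and to $x\in[T^{-1/2+\varepsilon},T^{-\varepsilon}]$. For large $T$, both $\mu^x$ and $\mu^{-\varepsilon x}$ are unimodal. All $o(1)$ terms below are uniform.

Let $n_j$ be the final pull count, and set $\alpha=\mathbb P_{\mu^x}(n_j>T/2)$ and $\alpha'=\mathbb P_{\mu^{-\varepsilon x}}(n_j\le T/2)$. If the regrets on both instances are at most $\log^2T/x$, then $\alpha,\alpha'\le2\log^2T/(\varepsilon Tx^2)$. The chain rule and data processing (Garivier, Ménard, and Stoltz 2019) then give
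$$\mathbb E_{\mu^x}[n_j]\,KL(\mu_i-x,\mu_i+\varepsilon x)\ge(1-\alpha)\log\frac1{\alpha'}-\log2\ge(1-o(1))\log(Tx^2).$$
It follows that
$$R_T(\mathfrak U,\mu^x)+\frac{R_T(\mathfrak U,\mu^{-\varepsilon x})}{\sqrt{\log T}}\ge(1-o(1))\frac{2\mu_i(1-\mu_i)\log(Tx^2)}{(1+\varepsilon)^2x}.$$
This inequality also holds, trivially, if either regret exceeds $\log^2T/x$.

Multiply by $p(\mu^x)$, integrate over $x$ and $\mu_{-j}$, and sum over $(i,j)$. Since $p$ is bounded above and below, the left side is at most $(1+o(1))\int_{\Delta\le T^{-\varepsilon}}R_T\,q\,d\mu$. On the right, $\int\log(Tx^2)\,dx/x=\frac14(1-4\varepsilon)\log^2T$. Letting $T\to\infty$ and then $\varepsilon\to0$, we obtain the slightly stronger statement
$$\liminf_{T\to\infty}\frac1{\log^2T}\int_{\Delta(\mu)<1/10}R_T(\mathfrak U,\mu)\,q(\mu)\,d\mu\ge\kappa .\tag{3}$$
∎

## Appendix B: Proof of Theorem 2

Fix adjacent arms $a,b$, the vector $z$ of the other means, $y\in[1/4,1/2]$ and $\eta\in(0,1/30]$. Put $\gamma=|N^+(a)|$ and
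$$W=\{(u,u'):y<u<u'<y+3\eta\}.$$
Let $\tau$ be the first round of UTS at whose start one of the following holds:

- a *dip*: $n_a\ge1$ and $\hat\mu_a\le y$;
- a *crossing*: there is no dip, $n_b\ge1$, and $\hat\mu_b\ge\hat\mu_a$.

Let $\mathcal E$ be an event of positive probability determined by the auxiliary randomness and the streams of the other arms. These data form a **trap** if the following conditions hold.

**(T1)** The coordinates of $z$ are distinct and $\max z\ge3/4$. Every neighbor $k\ne b$ of $a$ has $z_k\le y$. The vector $(\mu_a,\mu_b,z)$ is unimodal whenever $(\mu_a,\mu_b)\in W$.

**(T2)** On $\mathcal E$, whatever the streams of $a$ and $b$, every round $t<\tau$ is led either by $a$ or by an arm $k\notin N^+(b)$ with $z_k\le y$.

By (T2), on $\mathcal E$ and before $\tau$, arm $b$ is pulled only when $a$ leads. The forced pulls then give
$$n_b\le\gamma n_a\quad\text{at the start of every round }t\le\tau,\text{ on }\mathcal E.\tag{4}$$

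Let $\sigma(\varphi)=1/(1+e^{-\varphi})$ and $I=\sigma^{-1}([y+\eta,y+2\eta])$. Write $\mathbb P_{\varphi,v}$ for the law with $\mu_a=\sigma(\varphi)$ and $\mu_b=\sigma(\varphi-v)$. For $\varphi\in I$ and $|v|\le\eta$, both means lie in $[y,3/4]$, a range on which $3/16\le\sigma'\le1/4$.

**Lemma 2.** *There are $\eta_0\in(0,1/30]$ and $c_1>0$, depending only on $\gamma$, such that for every trap with $\eta\le\eta_0$, all $0<s\le s_0(\gamma,\eta)$ and all $T$,*
$$\int_I\mathbb P_{\varphi,s}(\tau>T\mid\mathcal E)\,d\varphi\ge c_1\eta^2s .$$

*Proof.* Put $m=\lceil\eta^{-2}\rceil$, $\Gamma=C_1\sqrt m$ and $s_0=1/(\Gamma+\sqrt m)$, where $C_1\ge1$ is chosen below. Throughout, $\varphi\in I$ and $v\in[-s/2,s]$.

*Step 1: prefixes.* A prefix $\omega$ consists of the first $m$ rewards of $a$ and the first $\gamma m$ rewards of $b$. Write their sums as $my+h_a$ and $\gamma my-h_b$. Call $\omega$ *admissible* if its running means for $a$ all exceed $y$, its running means for $b$ are all below $y$, and $h_a,h_b\in[\Gamma,\Gamma+\sqrt m]$.

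Let $w(\varphi,v)$ be the probability of an admissible $\omega$, and let $w_0$ be its probability when both means equal $y=\sigma(\varphi_0)$. Then
$$\log\frac w{w_0}=(\varphi-\varphi_0)(h_a-h_b)+vh_b-m\,KL(y,\mu_a)-\gamma m\,KL(y,\mu_b).$$
Here $|\varphi-\varphi_0|\le11\eta$, $|h_a-h_b|\le\sqrt m$, $|v|h_b\le1$, and both divergences are $O(\eta^2)$. Hence
$$w_0/C_0\le w\le C_0w_0,$$
where $C_0\ge1$ depends on $\gamma$ but not on $C_1$. Set $C_1=\sqrt\gamma+3C_0^2$.

We need a form of the cycle lemma (Dvoretzky and Motzkin 1947): if $n$ reals, each at most $1$, have sum $h>0$, then at least $h$ of their cyclic shifts have only positive partial sums. To see this, extend the sequence periodically and consider the indices whose partial sum is below all later ones. Between consecutive such indices the sum rises by at most $1$, and over a period it rises by $h$.

Apply this to the increments $X-y$ for $a$ and $y-X$ for $b$, where $X$ denotes a reward and both means equal $y$. Given $h_a,h_b\ge\Gamma$, the conditions on running means hold with probability at least $(\Gamma/m)(\Gamma/(\gamma m))$. By the Berry–Esseen theorem, $h_a$ and $h_b$ fall in their window with probability bounded below in terms of $\gamma$, once $\eta_0$ is small. Therefore
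$$\sum_{\omega\text{ admissible}}w_0\ge c_1\eta^2.\tag{5}$$

Fix an admissible $\omega$. Let $\rho$ be the tent function on $I$ of height $1$. It vanishes at the endpoints, $\int\rho\ge2\eta$, and $\int|\rho'|=2$. Define
$$Q_{\rm sur}(v)=\int\rho\,\mathbb P_{\varphi,v}(\omega,\ \tau>T\mid\mathcal E)\,d\varphi,$$
$$Q_{\rm cr}(v)=\int\rho\,\mathbb P_{\varphi,v}(\omega,\text{ crossing at }\tau\le T\mid\mathcal E)\,d\varphi .$$

*Step 2: dips.* Let $d(\varphi,v)$ be the probability of a dip at $\tau\le T$ given $\omega$ and $\mathcal E$. Let $n^*>m$ be the first index at which the running mean of the stream of $a$ is at most $y$. By Hoeffding's lemma,
$$\exp\Big(4\eta\sum_{n=m+1}^{m+j}(\mu_a-X_{a,n})-2\eta^2j\Big)$$
is a supermartingale in $j$. At $j=n^*-m$, the sum is at least $\Gamma+\eta j$. Consequently
$$\mathbb E\big[e^{2\eta^2(n^*-m)};\,n^*<\infty\mid\omega\big]\le e^{-4\eta\Gamma}\le\tfrac12 .$$
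This gives $d\le1/2$ and $\mathbb E[n^*;n^*<\infty\mid\omega]\le m$.

Condition further on everything except the rest of the stream of $b$. By (4), the indicator of a dip depends only on the first $\gamma n^*$ rewards of $b$. The $v$-score of those outside the prefix is centered and has variance at most $\gamma n^*/4$. Cauchy–Schwarz yields $|\partial_vd|\le\sqrt{\gamma m}/2$.

Moreover, $\partial_v\log w=\gamma m(\mu_b-y)+h_b\ge\Gamma$. Since $Q_{\rm sur}+Q_{\rm cr}=\int\rho w(1-d)\,d\varphi$,
$$(Q_{\rm sur}+Q_{\rm cr})'(v)\ge\frac{\Gamma-\sqrt{\gamma m}}2\int\rho w\,d\varphi\ge3C_0w_0.\tag{6}$$

*Step 3: crossings.* At a crossing, $\hat\mu_b>y$. Thus $n_b>\gamma m$ and, by (4), $n_a>m$, so the whole prefix has been read. We can therefore write
$$\mathbb P_{\varphi,v}(\omega,\text{ crossing at }\tau\le T\mid\mathcal E)=\sum_\chi k_\chi f_\chi(\varphi,v)\le w(\varphi,v).$$
Here $\chi$ ranges over the pairs of reward sequences of $a$ and $b$ that can have been read at the crossing, $f_\chi$ is their likelihood, and $k_\chi\ge0$ does not depend on $(\varphi,v)$.

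Fix $\chi$. Let $J=n_an_b/(n_a+n_b)$, $\xi_a=S_a-n_a\mu_a$ and $\xi_b=S_b-n_b\mu_b$. Then $\partial_\varphi\log f_\chi=\xi_a+\xi_b$, and
$$\partial_v\log f_\chi=-\xi_b=J\big[(\hat\mu_a-\hat\mu_b)-(\mu_a-\mu_b)\big]-\frac{n_b}{n_a+n_b}(\xi_a+\xi_b).$$
We have $\hat\mu_a\le\hat\mu_b$. Also $\mu_a-\mu_b\ge r(v)$, where $r(v)=3v/16$ for $v\ge0$ and $r(v)=v/4$ for $v<0$. Integrating by parts in $\varphi$, we find that $\Lambda(v)=\int\rho f_\chi\,d\varphi$ satisfies
$$\Lambda'(v)\le-Jr(v)\Lambda(v)+\int|\rho'|f_\chi\,d\varphi .$$
The asymmetric interval $[-s/2,s]$ ensures that $\int_v^sr\ge0$ for every $v$ in it. Grönwall's inequality then gives, whatever the value of $J$,
$$\Lambda(s)\le\Lambda(-s/2)+\int_{-s/2}^s\int|\rho'|f_\chi\,d\varphi\,dv .$$
Summing over $\chi$ with weights $k_\chi$,
$$Q_{\rm cr}(s)-Q_{\rm cr}(-s/2)\le\tfrac32s\cdot2C_0w_0.\tag{7}$$

Integrate (6) over $[-s/2,s]$, subtract (7), and use $Q_{\rm sur}(-s/2)\ge0$. This gives $Q_{\rm sur}(s)\ge sw_0$. Summing over $\omega$ and using (5) and $\rho\le1$ proves the lemma. ∎

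**Proposition 1.** *There is $c_2>0$, depending only on $\gamma$, such that for every trap with $\eta\le\eta_0$,*
$$\liminf_{T\to\infty}\frac1{\log^2T}\iint_W\mathbb E_\mu[\text{pulls of }a\text{ in }T\text{ rounds}]\,d\mu_a\,d\mu_b\ge c_2\eta^2\,\mathbb P(\mathcal E).$$

*Proof.* Let $D$ count the rounds $t\le T$ with $l_t=a$ and $(\theta_a,\theta_b)\in W$. Arm $a$ is pulled in at least a fraction $1/\gamma$ of the rounds it leads. By the exchange identity for the coordinates $a$ and $b$, the integral in the statement is at least
$$\frac1\gamma\iint_W\sum_{t\le T}\mathbb P_\mu(l_t=a)\,d\mu_a\,d\mu_b=\frac1\gamma\iint_{[0,1]^2}\mathbb E_\mu D\,d\mu_a\,d\mu_b.\tag{8}$$
Take $\varepsilon=1/200$, $\varphi\in I$, $s\in[T^{-2\varepsilon},T^{-\varepsilon}]$ and $n_s=\lfloor\varepsilon\log T/s^2\rfloor$. We claim that, uniformly in $\varphi$ and $s$,
$$\mathbb P_{\varphi,s}(\mathcal E,\ \tau>T,\ D<n_s/2)=O(T^{-5\varepsilon}).\tag{9}$$

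On $\mathcal E\cap\{\tau>T\}$, the following statements hold outside an event of probability $O(T^{-5\varepsilon})$.

- **(a)** At every round $t\le T$, each arm with $n_k\ge1$ satisfies $|\theta_k-\mu_k|\le2\sqrt{\log T/n_k}$. By (1) and Hoeffding's inequality, this fails with probability at most $4K/T$.
- **(b)** Whenever $n_b\le n_s$, we have $n_b(\hat\mu_b-\mu_b)^2\le5\varepsilon\log T$. This fails with probability at most $2n_sT^{-10\varepsilon}$.
- **(c)** Arm $a$ leads at least $T/2$ rounds. Indeed, by (T1), every other leader allowed by (T2) has a better neighbor, with a gap bounded below in terms of $z$ and $\eta$. Lemma 1 and Markov's inequality bound the failure probability by $O(1/T)$.

Call a free round *late* if it is led by $a$ and $a$ has already led at least $T/8$ rounds. For large $T$, (c) gives at least $T/8$ late rounds. In each of them, (a) gives $\theta_a\le u':=\mu_a+s/4$. Note that $0\le u'-\mu_b\le s/2$.

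Consider a late round in which $n_b<n_s$ and the inequality in (b) holds. Then
$$n_bKL(\hat\mu_b,u')\le\tfrac{16}3\big(10\varepsilon\log T+n_bs^2/2\big)\le56\varepsilon\log T .$$
By (2), the conditional probability that $\theta_b>u'$ is at least $T^{-61\varepsilon}\ge T^{-1/2}$. By a Chernoff bound, the probability that there are $T/8$ such rounds and fewer than $\sqrt T/16$ of them have $\theta_b>u'$ is at most $e^{-\sqrt T/64}$.

When $\theta_b>u'$ in a late round, UTS pulls either $b$ or another neighbor $k$ of $a$ with $\theta_k>u'\ge z_k+\eta$. By (a), the second case occurs $O(\log T)$ times. Since $n_s=o(\sqrt T)$, arm $b$ is pulled at least $n_s$ times outside the exceptional events.

At each pull of $b$ numbered in $(n_s/2,n_s]$, arm $a$ leads and $\theta_b>\theta_a$. By (4) and (a), both samples lie in $(y,y+3\eta)$ for large $T$. This proves (9).

The map $(\varphi,s)\mapsto(\mu_a,\mu_b)$ has absolute Jacobian at least $(3/16)^2$, and $T^{-5\varepsilon}=o(s)$. By (9) and Lemma 2, the right side of (8) is at least
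$$\frac{(3/16)^2-o(1)}\gamma\int_{T^{-2\varepsilon}}^{T^{-\varepsilon}}\frac{\varepsilon\log T}{2s^2}\;c_1\eta^2s\,\mathbb P(\mathcal E)\,ds .$$
The integral equals $\frac12\varepsilon^2c_1\eta^2\,\mathbb P(\mathcal E)\log^2T$. ∎

Since $y+3\eta\le3/5$, each pull counted in Proposition 1 costs at least $1/10$.

**Proof of statements 1 and 2.** A connected non-complete graph contains a path $a,b,o$ with $a$ and $o$ non-adjacent. Take $y=1/2$, $\eta=\eta_0$ and $z_o\in(3/4,1)$. Give the remaining arms distinct means in $(0,1/4)$ that decrease with the graph distance from $\{a,b,o\}$. These vectors $z$ form a set of positive measure and satisfy (T1).

Let $\mathcal E$ be the event that $l_1=a$ and that the running means of all arms outside $\{a,b,o\}$ never exceed $1/2$. The maximal inequality for reversed martingales gives $\mathbb P(\mathcal E)\ge2^{-K}/K$. On $\mathcal E$, induction shows that $a$ leads every round before $\tau$ and that $o$ remains unpulled. So (T2) holds.

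All the resulting instances have $\Delta(\mu)\ge1/10$. Proposition 1 and Fatou's lemma in $z$ give
$$\liminf_{T\to\infty}\frac1{\log^2T}\int_{\mathcal M\cap\{\Delta\ge1/10\}}R_T(\mathrm{UTS},\mu)\,d\mu>0 .$$
This is statement 2. Since $\min p>0$, adding (3) gives statement 1. ∎

**Remark 2.** Statements 1 and 2 also hold for the variant of Trinh et al. (2020), which first pulls every arm once and uses a fixed period $\gamma\ge2$. In $\mathcal E$, replace the condition $l_1=a$ with the condition that the first reward of $o$ is $0$, and define $\tau$ from the end of the initialization. Then $a$ leads all subsequent rounds before $\tau$, (4) still holds, and the rest of the proof is unchanged.

**Proof of statement 3.** Since $\kappa\ge1/6$, Theorem 1 allows us to assume that $K$ is large. Take $\eta=1/K$. For $1\le k\le K-3$, let $a=k+1$ and $b=k+2$, so that $\gamma=3$. Let $z=(z_1,\dots,z_{K-2})$ list the other means in order.

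For a unimodal $z$ with distinct coordinates, call $k$ *good* if
$$z_k\in[1/4,1/2],\qquad z_{k+1}\ge z_k+3\eta,\qquad\max z\ge3/4 .$$
Then (T1) holds with $y=z_k$. Let $\mathcal E$ be the event that $l_1\le k$ and that the first reward of $l_1$ is $1$. Its probability is $(z_1+\dots+z_k)/K$.

On $\mathcal E$, some empirical mean is positive from round 2 onward, so an unpulled arm cannot lead those rounds. Before $\tau$, arm $b$ is either unpulled or empirically worse than $a$. By induction the leader stays in $\{1,\dots,a\}$, which gives (T2).

The unimodal vectors on a line of $n$ arms have volume $2^{n-1}/n!$. Different values of $k$ concern pulls of different arms, so their contributions to the regret add. Proposition 1 and Fatou's lemma give
$$\liminf_{T\to\infty}\frac{BR_T(\mathrm{UTS})}{\log^2T}\ge\frac{c_2}{10K^2}\cdot\frac{K(K-1)}4\cdot\mathbb E\sum_{k\text{ good}}\frac{z_1+\dots+z_k}K,$$
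where $z$ is uniform among the unimodal vectors of length $n=K-2$.

Such a $z$ is obtained by drawing $n$ independent uniform points, marking each one left or right with a fair coin, and arranging them on the two sides of the largest. Consider the left-marked points $u\in[1/4,1/2]$ with no other point in $(u,u+3\eta)$. Their expected number is
$$\frac n8\Big(1-\frac3K\Big)^{K-3}\ge\frac{e^{-3}n}8 .$$
With probability $1-e^{-\Omega(K)}$, the largest point exceeds $3/4$ and at least $n/32$ left-marked points lie in $[1/8,1/4)$. On that event, each point counted above gives a good $k$ with $z_1+\dots+z_k\ge n/256$. The expectation is therefore $\Omega(K)$. ∎

## Appendix C: Proof of Theorem 3

Constants $C,c>0$ may depend on $K$. We treat CUTS and TS together. The *score* $\nu_k$ of an arm is its empirical mean for CUTS and its posterior median for TS. For TS, we declare every round free and call an arm of largest score the leader. Write $\bar\nu=\nu_{l_t}$. Both policies have the following properties.

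**(P1)** Given the streams, the expected number of rounds led by an arm at any one value of its pull count is at most $2^K$. For TS this holds because the leader is pulled with probability at least $2^{-K}$.

**(P2)** In a free round, $i_t$ depends only on $l_t$ and the ordering of $\theta$, and $\theta_{i_t}\ge\theta_{l_t}$. If $\theta\in\mathcal M$, then $i_t$ maximizes $\theta$.

By (1), $|\nu_k-\hat\mu_k|\le(n_k+1)^{-1/2}$. Hence
$$\mathbb P(|\theta_k-\nu_k|\ge r\mid\mathcal F_t)\le Ce^{-c(n_k+1)r^2}.\tag{10}$$
By Hoeffding's inequality, a bound of the same form holds for $|\nu_k-\mu_k|$ at each fixed pull count. With (P1), this shows that the expected number of rounds led by $i$ in which $|\nu_i-\mu_i|\ge r$ or $|\theta_i-\mu_i|\ge r$ is at most $C/r^2$.

**Step 1: pulls of non-leaders.** Fix any $\mu\in[0,1]^K$. For $j\ne i$, let $Z_{ij}$ count the rounds $t\le T$ with $l_t=i$ and $i_t=j$. Suppose that $x=|\mu_i-\mu_j|>0$.

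If $\mu_i<\mu_j$, then in each such round one of the scores $\nu_i,\nu_j$ is at least $x/2$ away from the corresponding mean. So $\mathbb E_\mu Z_{ij}\le C/x^2$.

If $\mu_i>\mu_j$, fix $\varepsilon\in(0,1/4]$ and put $d_\varepsilon=KL(\mu_j+\varepsilon x,\mu_i-\varepsilon x)$. The counted rounds with $\theta_i<\mu_i-\varepsilon x$ or $\hat\mu_j>\mu_j+\varepsilon x$ contribute at most $C/(\varepsilon x)^2$. For any $n_0\ge0$, those with $n_j<n_0$ contribute at most $n_0+1$. Every other counted round has $\theta_j\ge\mu_i-\varepsilon x$, which by (1) has conditional probability at most $e^{-n_0d_\varepsilon}$. Taking $n_0=\log_+(Tx^2)/d_\varepsilon$ gives
$$\mathbb E_\mu Z_{ij}\le\frac{\log_+(Tx^2)}{d_\varepsilon}+\frac C{(\varepsilon x)^2}.\tag{11}$$
Let $Z=\sum_{i\ne j}Z_{ij}$ and $x_{\min}=\min_{i\ne j}|\mu_i-\mu_j|$. For $T\ge2$, we obtain
$$\mathbb E_\mu Z\le\min\{T,\ C\log T/x_{\min}^2\}.\tag{12}$$

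**Step 2: the height of a climb.** We claim that in every free round and for every arm $j$,
$$\mathbb E\big[e^{n_j(\theta_j-\bar\nu)_+^2/8}\,\mathbf 1\{i_t=j\}\mid\mathcal F_t\big]\le4^K\,\mathbb P(i_t=j\mid\mathcal F_t).\tag{13}$$

Let $f_k$ be the density of $\theta_k$. For $r>\bar\nu$ we have $f_k(r)\le2f_k(\bar\nu)$. For CUTS, this holds because $\hat\mu_k\le\bar\nu$ is a mode of $f_k$. For TS, the distribution function $F_k$ is log-concave, so $f_k(r)\le f_k(r)/F_k(r)\le f_k(\bar\nu)/F_k(\bar\nu)$, and $F_k(\bar\nu)\ge1/2$. Since $(\log f_k)''\le-n_k$,
$$f_k\Big(\frac{r+\bar\nu}2\Big)\ge\sqrt{f_k(r)f_k(\bar\nu)}\;e^{n_k(r-\bar\nu)^2/8}\ge\tfrac12f_k(r)\,e^{n_k(r-\bar\nu)^2/8}.$$
Apply the map $r\mapsto\min\{r,(r+\bar\nu)/2\}$ to every coordinate of $\theta$. This transformation is injective and has Jacobian at least $2^{-K}$. It preserves the ordering, so by (P2) it maps $\{i_t=j\}$ into itself. A change of variables proves (13).

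**Step 3: suboptimal leaders.** Let $V=\sum_{t\le T}(\mu^*-\mu_{l_t})$, and let $\bar{\mathbb E}$ denote expectation with $\mu$ uniform on $[0,1]^K$. Comparing forced and free rounds, and then using the exchange identity and (P2), we get
$$\begin{aligned}\int q\,\mathbb E_\mu V\,d\mu&\le K+2\sum_{t\le T}\bar{\mathbb E}\big[q(\mu)(\mu^*-\mu_{l_t});\ t\text{ free}\big]\\&=K+2\sum_{t\le T}\bar{\mathbb E}\big[q(\theta)(\theta_{i_t}-\theta_{l_t});\ t\text{ free}\big].\end{aligned}\tag{14}$$
For every $\lambda>0$,
$$\theta_{i_t}-\theta_{l_t}\le(\theta_{i_t}-\bar\nu)_+\mathbf 1\{i_t\ne l_t\}+\lambda\mathbf 1\{i_t\ne l_t\}+(\bar\nu-\theta_{l_t}-\lambda)_+ .$$
Fix $\mu$, sum over $t$, and take expectations. The three terms are bounded as follows.

- By (13), the first is at most $C\,\mathbb E_\mu\sum_t(n_{i_t}+1)^{-1/2}\mathbf 1\{i_t\ne l_t\}\le C\sqrt{\mathbb E_\mu Z}$.
- The second equals $\lambda\mathbb E_\mu Z$.
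- By (P1) and (10), the third is at most $C\sum_{n\ge1}n^{-1/2}e^{-cn\lambda^2}\le C/\lambda$.

With $\lambda=(1+\mathbb E_\mu Z)^{-1/2}$, the total is at most $C\sqrt{1+\mathbb E_\mu Z}$. The set $\{x_{\min}\le x\}$ has volume at most $K^2x$, and $q$ is bounded. So (12) and (14) give
$$\int q\,\mathbb E_\mu V\,d\mu=O(\log^{3/2}T).\tag{15}$$

**Step 4: regular priors.** We have
$$R_T\le\mathbb E_\mu V+\sum_{\mu_i>\mu_j}(\mu_i-\mu_j)\,\mathbb E_\mu Z_{ij}.\tag{16}$$
We may assume that the means are distinct. Write $x=\mu_i-\mu_j$ and divide the pairs $(i,j)$ into three classes.

First, the pairs with $x\le\mu^*-\mu_i$ contribute at most $\mathbb E_\mu V$ in total.

Second, consider any remaining pair other than the best and second-best arms. Then a third mean lies within $x$ of $\mu_i$. Given $\mu_i$ and $\mu_j$, this restricts the other coordinates to a set of volume at most $2Kx$. By (11), the term is at most $C\log T/x$, so its prior average is $O(\log T)$.

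Third, let $i$ and $j$ be the best and second-best arms. Then the instance has the form $\tilde\mu^x$ with $\tilde\mu\in\mathcal M_{ij}$, in the notation of Appendix A. The range $x\le T^{-1/2}$ contributes $O(1)$, because $Z_{ij}\le T$. By (11), the remaining range contributes at most
$$O(\varepsilon^{-2}\log T)+\int_{T^{-1/2}}^1g(x)\frac{\log(Tx^2)}x\,dx,\qquad g(x)=\sum_{(i,j)}\int p(\tilde\mu^x)\frac{x^2}{d_\varepsilon}\,d\tilde\mu_{-j}.$$
The inner integral runs over those $\tilde\mu\in\mathcal M_{ij}$ for which $\tilde\mu^x\in\mathcal M$ has second-best arm $j$.

By Pinsker's inequality, $x^2/d_\varepsilon\le2$. As $x\to0$, this ratio tends to $2\tilde\mu_i(1-\tilde\mu_i)/(1-2\varepsilon)^2$. So $g$ is bounded and tends to $4\kappa/(1-2\varepsilon)^2$ by dominated convergence. Since $\int_{T^{-1/2}}^1\log(Tx^2)\,dx/x=\frac14\log^2T$, (15) and (16) yield
$$\limsup_{T\to\infty}\frac{BR_T}{\log^2T}\le\frac\kappa{(1-2\varepsilon)^2}.$$
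Letting $\varepsilon\to0$ and applying Theorem 1 proves statement 1.

**Step 5: the separated prior.** A nonzero term in the second line of (14) now requires $\theta_{i_t}-\theta_{l_t}\ge1/10$. Thus either $\theta_{i_t}-\bar\nu\ge1/20$ or $\bar\nu-\theta_{l_t}\ge1/20$. The expected number of rounds of the first kind is at most $K4^K\sum_{n\ge0}e^{-n/3200}$, by (13). The expected number of the second kind is bounded by (P1) and (10). Hence $\int q\,\mathbb E_\mu V\,d\mu=O(1)$.

In (16), the pairs with $i\ne i^*$ contribute at most $10\,\mathbb E_\mu V$. The pairs with $i=i^*$ have $x\ge1/10$ and contribute $O(\log T)$ uniformly, by (11). This proves statement 2.

**Step 6: a fixed instance.** Run CUTS on $\mu\in\mathcal M$. By Lemma 1, the rounds not led by $i^*$ cost $O(1)$. For every $j\ne i^*$, letting $\varepsilon\to0$ in (11) gives
$$\limsup_{T\to\infty}\frac{\mathbb E_\mu Z_{i^*j}}{\log T}\le\frac1{KL(\mu_j,\mu^*)}.$$

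It remains to show that an arm $j\notin N^+(i^*)$ contributes $o(\log T)$. Under leader $i^*$, this arm is pulled only if the climb leaves $i^*$. That event depends only on the samples in $N^+(i^*)$, so it is independent of $\theta_j$ given $\mathcal F_t$. Repeating Step 1 with $\varepsilon=1/4$ therefore gives
$$\mathbb E_\mu Z_{i^*j}\le n_0+O(1)+e^{-n_0d_\varepsilon}\sum_{k\ne i^*}\mathbb E_\mu Z_{i^*k}.$$
The sum is $O(\log T)$. Taking $n_0=\log\log T/d_\varepsilon$ gives $\mathbb E_\mu Z_{i^*j}=O(\log\log T)$, which proves statement 3. ∎
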